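# Short Proofs of the Markov Chain Guarantees for the Cooperation Preference Aware Shapley Value

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xie and Lui estimate their cooperation preference aware Shapley value with a Markov chain that swaps two players in an ordering. Their main guarantee bounds the mixing time when the preference distribution has small local variation. A second guarantee bounds, in terms of the spectral gap, how long a single walk must run. We give short, self-contained proofs of both, with no loss in the constants. The first compares a weighted mean of two numbers with their midpoint and uses no coupling. The second adapts a continuous-time argument of Gao, Guillin and Wu and uses no perturbation series. As an extension, we combine the midpoint comparison with the known spectral gap of random transpositions. This bounds the gap of the chain explicitly for $N$ players and local variation up to about $1+2/\sqrt N$.**

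***Index Terms*— Shapley value, Glauber dynamics, mixing time, concentration inequalities.**

## I. Introduction

The Shapley value [1] pays each player the expected marginal contribution when the players arrive in uniformly random order. Xie and Lui [2] model preferences for cooperation by making some orderings more likely than others. Under their pair-wise model the normalizing constant is a sum of $N!$ terms, so they sample orderings by repeated random swaps. The next example shows one step.

*Example 1 (One Swap): Player 2 is a friend of players 1 and 3, who are not friends with each other. Give an ordering weight 2 if its first two players are friends, and weight 1 otherwise. At $(1,2,3)$, a proposal to swap the last two players is accepted with probability $1/3$. If a function has value $x$ at $(1,2,3)$ and $y$ at $(1,3,2)$, its expected value after this step is*

$$\frac23x+\frac13y=\frac{x+y}{2}+\frac13\cdot\frac{x-y}{2}.$$

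*The step therefore takes a midpoint and adds a small correction.*

Three of the five theorems in [2] concern averages of independent samples, to which Hoeffding's inequality [3] applies directly. The other two concern the chain. We regard the mixing bound [2, Theorem 3] as the main theorem, since it alone depends on the combinatorics of swaps. We also treat the single-walk bound [2, Theorem 5], which covers arbitrary pair-wise preferences and payoffs.

The standard routes to such bounds are path coupling [4], [5] and eigenvalue perturbation theory [6]. We ask: *(1) Can the mixing bound be read directly from the formula for one step? (2) Can the single-walk bound be read directly from the definition of the spectral gap?* Our contributions are as follows.

- We prove the mixing bound from the identity in Example 1 and the triangle inequality.
- We prove the single-walk bound from Cauchy–Schwarz and $1-u\le e^{-u}$, using a decomposition from [7]. The proof also replaces a sum over all orderings by a variance.
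- We bound the spectral gap when $(L-1)/(L+1)<1/\sqrt{N-1}$, where $L$ is the local variation. This extension uses a theorem of [8]. The first two proofs rely on no cited result.

Section II sets up the problem and Section III gives the two guarantees. Sections IV and V contain the extension and an application. Section VI reviews related work and Section VII concludes. The proofs are in the Appendix.

## II. The Model & Problem Formulation

### A. The Shapley Value and the Swap Chain

Let $\Omega$ be the set of orderings of $N\ge2$ players, and let $V$ be a payoff function on coalitions. Write $\mathcal S_n^\sigma$ for the set of players that precede player $n$ in $\sigma$. For a distribution $\mu$ on $\Omega$, define

$$\Delta(\sigma,n)\triangleq V(\mathcal S_n^\sigma\cup\{n\})-V(\mathcal S_n^\sigma),\qquad \phi_n(V)\triangleq\mathbb E_\mu[\Delta(\cdot,n)].$$

The pair-wise model takes $\mu(\sigma)\propto\exp(\alpha\Upsilon(\sigma))$, with preference score $\Upsilon$ and sensitivity $\alpha$. We use only that $\mu$ is strictly positive.

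There are $B\triangleq\binom N2$ pairs of positions. For such a pair $\tau$, let $\sigma^\tau$ be $\sigma$ with those two entries swapped. We call $\sigma$ and $\sigma^\tau$ *neighbors*. Equivalently, neighbors are orderings that differ in exactly two positions.

The chain starts at $\sigma^{(0)}\sim\mu^{(0)}$. In each round it picks $\tau$ uniformly, moves from $\sigma$ to $\sigma^\tau$ with probability $\mu(\sigma^\tau)/(\mu(\sigma)+\mu(\sigma^\tau))$, and otherwise stays. Algorithm 4 of [2] returns $\sigma^{(T)}$, whose law we denote by $\mu^{(T)}$. Its independent runs form an *$\epsilon$-Oracle* if

$$\|\mu^{(T)}-\mu\|_{TV}\triangleq\max_{\mathcal A\subseteq\Omega}|\mu^{(T)}(\mathcal A)-\mu(\mathcal A)|\le\epsilon .$$

Algorithm 6 of [2] returns the estimates $\widehat\phi_n(V)\triangleq\frac1T\sum_{t=1}^T\Delta(\sigma^{(t)},n)$.

### B. The Transition Operator

For $f:\Omega\to\mathbb R$, let $Pf(\sigma)$ be the expected value of $f$ one round after $\sigma$. Then

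$$P=\frac1B\sum_\tau P_\tau,\qquad P_\tau f(\sigma)\triangleq\frac{\mu(\sigma)f(\sigma)+\mu(\sigma^\tau)f(\sigma^\tau)}{\mu(\sigma)+\mu(\sigma^\tau)}.\tag{1}$$

Thus $P_\tau$ replaces $f$ on each pair $\{\sigma,\sigma^\tau\}$ by its $\mu$-mean on that pair. In particular, $\mathbb E_\mu[Pf]=\mathbb E_\mu[f]$.

Write $\langle f,g\rangle\triangleq\mathbb E_\mu[fg]$ and $\|f\|^2\triangleq\langle f,f\rangle$. The following standard fact (cf. [9]) is not needed for the main theorem.

*Proposition 1: The operator $P$ is self-adjoint with eigenvalues in $[0,1]$. Its second largest eigenvalue is $1-\beta$ with $\beta>0$, and every $g$ satisfies*

$$0\le\langle g,Pg\rangle\le\|g\|^2-\beta\,\|g-\mathbb E_\mu[g]\|^2.\tag{2}$$

The number $\beta$ is the *spectral gap*.

### C. Problem Formulation

Define the local variation $L$, written $\|\mu\|_{LV}$ in [2], and two derived constants:

$$L\triangleq\max_{\sigma,\tau}\frac{\mu(\sigma)}{\mu(\sigma^\tau)},\qquad \eta\triangleq\frac{L-1}{L+1},\qquad \rho\triangleq\frac{B-1}{B}\cdot\frac{2L}{L+1}=\frac{B-1}{B}(1+\eta).$$

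Let $M\triangleq\max_{\sigma,n}|\Delta(\sigma,n)|$. We assume $M>0$, since otherwise all estimates are exact. Put

$$f_n\triangleq\frac{\Delta(\cdot,n)-\phi_n(V)}{2M},\qquad b\triangleq\max_n\sum_\sigma f_n(\sigma)^2,\qquad D^2\triangleq\sum_\sigma\Big(\frac{\mu^{(0)}(\sigma)}{\mu(\sigma)}\Big)^2.$$

In [2] the index $n$ in $b$ is left free. We take the maximum because the conclusion concerns all players. Throughout, $\epsilon,\tilde\varepsilon>0$ and $\delta\in(0,1]$.

*Problem 1: Prove the following two statements from first principles.*

*(a) [2, Theorem 3] If $N\ge3$, $L<B/(B-2)$ and $T\ge\ln(\epsilon/N)/\ln\rho$, then Algorithm 4 implements an $\epsilon$-Oracle.*

*(b) [2, Theorem 5] If $\tilde\varepsilon<0.8\,bM$ and*

$$T\ge\frac{1}{\beta\tilde\varepsilon^2}\cdot\frac{16M^2b}{1-1.25\,\tilde\varepsilon/(Mb)}\,\ln\frac{2NDe^{\beta/5}}{\delta},\tag{3}$$

*then*

$$\mathbb P\big[\,|\widehat\phi_n(V)-\phi_n(V)|<\tilde\varepsilon\ \text{ for all }n\,\big]\ge1-\delta.\tag{4}$$

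The statements in [2] also allow $L=B/(B-2)$ and $\tilde\varepsilon=0.8\,bM$. At these endpoints the thresholds for $T$ divide by zero and specify no finite running time. For $N=2$ the hypothesis on $L$ cannot hold. Problem 1 therefore has the full content of both theorems.

## III. Analysis of the Sampling Algorithms

We first track how much an expectation can differ between neighboring starting states, which gives (a). We then bound an exponential moment along the walk, which gives (b).

### A. The $\epsilon$-Oracle

*Definition 1: For $f:\Omega\to\mathbb R$, let $\operatorname{Lip}(f)\triangleq\max_{\sigma,\tau}|f(\sigma)-f(\sigma^\tau)|$.*

**The midpoint identity.** As in Example 1, Equation (1) can be written as

$$P_\tau f(\sigma)=\frac{f(\sigma)+f(\sigma^\tau)}2+\theta_\tau(\sigma)\,\frac{f(\sigma)-f(\sigma^\tau)}2,\qquad \theta_\tau(\sigma)\triangleq\frac{\mu(\sigma)-\mu(\sigma^\tau)}{\mu(\sigma)+\mu(\sigma^\tau)}.\tag{5}$$

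Since $\mu(\sigma)/\mu(\sigma^\tau)\in[1/L,L]$, we have $|\theta_\tau(\sigma)|\le\eta$.

*Lemma 1: Every $f:\Omega\to\mathbb R$ satisfies $\operatorname{Lip}(Pf)\le\rho\operatorname{Lip}(f)$.*

*Theorem 1: For every positive $\mu$, every initial distribution and every $T\ge 0$,*

$$\|\mu^{(T)}-\mu\|_{TV}\le(N-1)\rho^T.$$

*In particular, statement (a) holds.*

Each factor of $\rho$ has one source. The factor $1+\eta$ pays for the correction term in (5). The factor $(B-1)/B$ appears because one of the $B$ swaps erases the difference between two given neighbors. The bound is informative only when $\rho<1$. To illustrate, Example 1 has $B=3$ and $L=2$, so the distance after $T$ rounds is at most $2(8/9)^T$.

### B. The Random Walk Based Algorithm

We use the $\mu$-weighted counterparts of $b$ and $D$:

$$v\triangleq\max_n\|f_n\|^2\le b,\qquad D_0\triangleq\|\mu^{(0)}/\mu\|\in[1,D].$$

*Lemma 2: Suppose $f\le1$, $\mathbb E_\mu[f]=0$ and $\|f\|^2\le v$. For all $\gamma>0$ and $T\ge1$,*

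$$\mathbb P\Big[\frac1T\sum_{t=1}^Tf(\sigma^{(t)})\ge\gamma\Big]\le D_0\exp\Big(-\frac{T\beta\gamma^2}{4v+2\gamma}\Big).$$

*Theorem 2: For every positive $\mu$ and every initial distribution, guarantee (4) holds whenever*

$$T\ge\frac{16M^2v+4M\tilde\varepsilon}{\beta\tilde\varepsilon^2}\,\ln\frac{2ND_0}{\delta}.\tag{6}$$

*In particular, statement (b) holds.*

Theorem 2 needs no upper limit on $\tilde\varepsilon$. Moreover $v\le1$, whereas $b$ can grow factorially with $N$, as Section V shows.

### C. Discussions

**What is simpler.** A path coupling proof of (a) builds a joint transition for two neighboring copies of the chain and examines its outcomes. It then composes couplings along paths and converts expected distance into total variation. Our proof needs none of these constructions, because (5) bounds the effect of the preferences at each state separately.

The constants in (b) match those of Lezaud's inequality [6]. Its proof expands the top eigenvalue of a tilted transition matrix in a power series and bounds every coefficient. We need only maximize one quadratic and apply Cauchy–Schwarz along the walk.

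**Scope of the comparison.** The proofs of [2] are in a supplementary file that was not available to us, so we compare with the published methods in Section VI. By Kantorovich duality, Lemma 1 is equivalent to the contraction that path coupling establishes. For (a), the gain is a shorter and more elementary derivation of the same rate.

## IV. Extensions

Theorem 1 is informative only for $\eta<1/(B-1)$, which is of order $N^{-2}$. Theorem 2 involves $\beta$, which is expensive to compute. Using (5) in mean square helps with both limitations. We need one published result.

*Fact 1 (Diaconis and Shahshahani [8]): The shuffle that swaps two independently and uniformly chosen positions has spectral gap $2/N$. Equivalently, let $\overline{\mathbb E}$ average over independent uniform $\sigma$ and $\tau$. If $\overline{\mathbb E}[f]=0$, then*

$$\overline{\mathbb E}\Big[\Big(\frac{f(\sigma)-f(\sigma^\tau)}{2}\Big)^2\Big]\ge\frac{\overline{\mathbb E}[f^2]}{N-1}.$$

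*Theorem 3: If $\eta\sqrt{N-1}<1$, then*

$$\beta\ge\frac{1-\eta\sqrt{N-1}}{N-1}.$$

*Moreover, every initial distribution satisfies $D_0^2\le N!\,L^{N-1}$ and $\|\mu^{(T)}-\mu\|_{TV}\le D_0e^{-\beta T}$.*

For instance, suppose $\eta\le1/(2\sqrt{N-1})$. Then $L\le3$ and $\beta\ge1/(2N)$, so

$$T\ge N^2\ln(3N)+2N\ln(1/\epsilon)$$

rounds give an $\epsilon$-Oracle. Theorem 3 also gives a finite running time at the endpoint $L=B/(B-2)$. There $\eta=1/(B-1)$, and $B-1>\sqrt{N-1}$ for $N\ge3$.

## V. Applications

**Problem description.** In the ISP example of [2], the grand coalition earns 1 and every other coalition earns 0. We combine this payoff with pair-wise preferences that satisfy $\eta\le1/(2\sqrt{N-1})$. Here $M=1$, and $\Delta(\sigma,n)$ indicates that player $n$ comes last.

**Applying the bounds.** A sum of squared deviations is smallest about the unweighted mean. Hence $b\ge\frac{N!}{4}\cdot\frac1N(1-\frac1N)\ge(N-1)!/8$, and (3) asks for factorially many rounds.

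On the other hand, exchanging players $n$ and $m$ maps the orderings that end in $n$ bijectively onto those that end in $m$. It changes $\mu$ by a factor of at most $L$, so $\phi_n(V)\le L\phi_m(V)$. Summing over $m$ gives $\phi_n(V)\le3/N$, and so $v\le3/(4N)$. By Theorems 2 and 3, guarantee (4) holds from any start once

$$T\ge\Big(\frac{24}{\tilde\varepsilon^2}+\frac{8N}{\tilde\varepsilon}\Big)\Big(\frac N2\ln(3N)+\ln\frac{2N}\delta\Big).$$

## VI. Related Work

**Mixing of swap chains.** Path coupling is due to Bubley and Dyer [4]. The closest published proof of a bound like (a) that we know is that of Bou-Rabee and Wang [5]. They apply path coupling to a family of chains on permutations that includes the present swap rule. Proving mixing by contraction of Lipschitz functions goes back to Dobrushin's method [10], and Ollivier [11] states its equivalence with contraction in transport distance. We borrow that viewpoint and verify the contraction through (5). Theorem 3 is in the spirit of the perturbation results for spectral gaps of Aida and Shigekawa [12].

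**Concentration along a walk.** Bounding exponential moments through a tilted transition operator is the method of Gillman [13] and Lezaud [6]. It was developed further by Paulin [14] and by Jiang, Sun and Fan [15].

The closest work to Lemma 2 is that of Gao, Guillin and Wu [7, Section 2.1]. They give a very short proof of the continuous-time inequality by splitting a test function into its mean and a centered part. The first display in our proof of Lemma 2 is their idea. We carry it to discrete time using $1-u\le e^{-u}$ and the positive semidefiniteness of $P$. Wang and Wu [16] develop the corresponding transport-information theory in discrete time with large deviation techniques. We claim no priority for the inequality in Lemma 2 itself.

Huang and Li [17] give an elementary proof of a related bound under a weaker gap assumption, with a standard deviation in the exponent where Lemma 2 has a variance. Zhu [18] treats that setting by resolvent estimates. Since the unweighted sum $b$ controls the range of $f_n$, statement (b) can also be reached from the Hoeffding inequality of León and Perron [19]. Kachaiev [20] recently gave a short proof of that inequality through a rank-one resolvent bound. Our argument needs no resolvent, and it yields the variance form (6), which a bound in terms of the range does not.

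## VII. Conclusion

Both Markov chain guarantees of Xie and Lui follow in a few lines from viewing a round as an average of two-point means. The same view, together with the gap of random transpositions, bounds $\beta$ explicitly when $\eta<1/\sqrt{N-1}$. For stronger preferences Theorem 2 remains valid, but we give no estimate of $\beta$.

## Appendix: Proofs

### A. The Mixing Bound

*Proof of Lemma 1:* Let $\sigma$ and $\tilde\sigma$ be neighbors, and fix $\tau$. Then $\sigma^\tau$ and $\tilde\sigma^\tau$ also differ in exactly two positions. Hence the first term of (5) changes by at most $\operatorname{Lip}(f)$ between $\sigma$ and $\tilde\sigma$. The second term has absolute value at most $\frac\eta2\operatorname{Lip}(f)$ at each of the two states. Therefore

$$|P_\tau f(\sigma)-P_\tau f(\tilde\sigma)|\le(1+\eta)\operatorname{Lip}(f).$$

For the one $\tau$ with $\sigma^\tau=\tilde\sigma$, the left side is zero by (1). Averaging over the $B$ choices of $\tau$ proves the lemma. ∎

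*Proof of Theorem 1:* Fix $\mathcal A\subseteq\Omega$ and let $f=P^T\mathbf 1_{\mathcal A}$. Lemma 1 gives $\operatorname{Lip}(f)\le\rho^T$. Any two orderings are joined by at most $N-1$ swaps, so $\max f-\min f\le(N-1)\rho^T$. Both $\mu^{(T)}(\mathcal A)=\mathbb E_{\mu^{(0)}}[f]$ and $\mu(\mathcal A)=\mathbb E_\mu[f]$ lie between $\min f$ and $\max f$, which proves the bound.

In (a), the condition on $L$ says that $\rho<1$, and the condition on $T$ then says that $N\rho^T\le\epsilon$. ∎

### B. The Single-Walk Bound

*Proof of Proposition 1:* Each $P_\tau$ is a conditional expectation under $\mu$, and hence an orthogonal projection. Their average $P$ is therefore self-adjoint with eigenvalues in $[0,1]$. If $Pg=g$, then $\sum_\tau\|g-P_\tau g\|^2=B\langle g,g-Pg\rangle=0$. Such a $g$ is unchanged by every swap and is constant, so $\beta>0$. Expanding $g$ in an orthonormal eigenbasis gives (2). ∎

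*Proof of Lemma 2:* Write an arbitrary function as $g=m+h$ with $m=\mathbb E_\mu[g]$. The assumptions on $f$, together with $\|g\|^2\ge m^2$, give

$$\begin{aligned}\mathbb E_\mu[(f-\tfrac\gamma2)g^2]&\le\mathbb E_\mu[fh^2]+2m\langle f,h\rangle-\tfrac\gamma2m^2\\&\le\|h\|^2+2|m|\sqrt v\,\|h\|-\tfrac\gamma2m^2\le\Big(1+\frac{2v}\gamma\Big)\|h\|^2,\end{aligned}$$

where the last step maximizes over $|m|$. Set $u\triangleq\frac{\beta\gamma}{2v+\gamma}(f-\frac\gamma2)$, so that $\mathbb E_\mu[ug^2]\le\beta\|h\|^2$. By (2),

$$|g|_P^2\triangleq\langle g,Pg\rangle\le\mathbb E_\mu[(1-u)g^2]\le\mathbb E_\mu[e^{-u}g^2].\tag{7}$$

Let $g_0=1$ and $g_{t+1}=e^uPg_t$. The form $\langle\cdot,P\,\cdot\rangle$ is symmetric and positive semidefinite, so it satisfies Cauchy–Schwarz. Applying (7) to $g_{t+1}$ yields

$$|g_{t+1}|_P^2\le\langle g_{t+1},Pg_t\rangle\le|g_{t+1}|_P\,|g_t|_P.$$

Hence $|g_T|_P\le|g_0|_P=1$. By the Markov property,

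$$\mathbb E\Big[\exp\sum_{t=1}^Tu(\sigma^{(t)})\Big]=\langle\mu^{(0)}/\mu,\,Pg_T\rangle\le|\mu^{(0)}/\mu|_P\,|g_T|_P\le D_0.$$

On the event in the lemma, $\sum_{t=1}^Tu(\sigma^{(t)})\ge T\beta\gamma^2/(4v+2\gamma)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2:* Each $f_n$ has $\mu$-mean zero and satisfies $|f_n|\le1$. Apply Lemma 2 to the $2N$ functions $\pm f_n$ with $\gamma=\tilde\varepsilon/(2M)$. The probability that some estimate errs by at least $\tilde\varepsilon$ is at most

$$2ND_0\exp\Big(-\frac{T\beta\tilde\varepsilon^2}{16M^2v+4M\tilde\varepsilon}\Big),$$

which is at most $\delta$ under (6).

For (b), the inequality $1/(1-x)\ge1+x$ on $[0,1)$ gives

$$\frac{16M^2b}{1-1.25\,\tilde\varepsilon/(Mb)}\ge16M^2b+20M\tilde\varepsilon.$$

Since $b\ge v$ and $De^{\beta/5}\ge D_0\ge1$, condition (3) implies (6). ∎

### C. The Extension

*Proof of Theorem 3:* An eigenfunction for $1-\beta$ is not constant. After scaling, write it as $f+c$ with $c$ constant, $\overline{\mathbb E}[f]=0$ and $\overline{\mathbb E}[f^2]=1$. Then $f-Pf=\beta(f+c)$.

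Put $d_\tau(\sigma)=(f(\sigma)-f(\sigma^\tau))/2$ and $\mathcal E=\overline{\mathbb E}[d_\tau^2]$. The substitution $\sigma\mapsto\sigma^\tau$ shows that $\overline{\mathbb E}[fd_\tau]=\mathcal E$. Identity (5) says that $f-P_\tau f=(1-\theta_\tau)d_\tau$. By Cauchy–Schwarz,

$$\beta=\overline{\mathbb E}[f(f-Pf)]=\mathcal E-\overline{\mathbb E}[\theta_\tau fd_\tau]\ge\mathcal E\Big(1-\frac{\eta}{\sqrt{\mathcal E}}\Big).$$

Fact 1 gives $\mathcal E\ge1/(N-1)$, and the bound on $\beta$ follows.

Some ordering has mass at least $1/N!$, and every other ordering is within $N-1$ swaps of it. Thus $D_0^2\le1/\min_\sigma\mu(\sigma)\le N!\,L^{N-1}$. Finally, $\mathbf 1_{\mathcal A}-\mu(\mathcal A)$ has $\mu$-mean zero and norm at most 1, so Proposition 1 gives

$$|\mu^{(T)}(\mathcal A)-\mu(\mathcal A)|=\big|\langle\mu^{(0)}/\mu,\,P^T(\mathbf 1_{\mathcal A}-\mu(\mathcal A))\rangle\big|\le D_0(1-\beta)^T\le D_0e^{-\beta T}.\qquad∎$$
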